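# On the Computational Equivalence of Imitation Learning and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning (IL) trains a policy by asking an expert to annotate the states that the learner visits. In the nonrealizable setting, its standard tool is DAgger's reduction to no-regret online learning, a problem that can be much harder than classification. We show that this difficulty is inherent in IL. Our contributions are as follows. (1) We prove a converse to DAgger. For every family of policy classes with a classification oracle, DAgger's guarantee can be attained in nonuniform polynomial time on direct sums of these classes if and only if the family can be learned online in nonuniform polynomial time. The same equivalence holds for low static regret with mixed policies, for learning a time-independent policy, and for using $H^{1-\Omega(1)}$ annotations at horizon $H$. (2) Assuming one-way functions, we give a class with polynomial-time exact empirical risk minimization on which no efficient interactive learner improves the exponent in behavior cloning's $H^2$ error compounding. (3) Unconditionally, a learner that accesses its class only through a classification oracle needs $2^{\Omega(\sqrt H)}$ steps to reach low static regret with mixed policies. Hence the structural assumptions of earlier oracle-efficient algorithms cannot simply be removed.

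## 1 Introduction

Imitation learning (IL) uses an expert's advice to train an agent for a sequential task. The simplest method, behavior cloning, fits a classifier to the expert's trajectories. Its errors compound: classification error $e$ can cost $H^2e$ over $H$ steps [RB10]. In interactive IL, the learner may also request annotations on states of its own choosing. DAgger [RGB11] passes these annotations to a no-regret online learner. It replaces the coefficient $H^2$ by $\mu H$, where $\mu$ bounds the expert's cost of recovering from one mistake.

Li and Zhang [LZ22] asked whether this reduction can be implemented efficiently when the policy class is accessed through a classification oracle and need not contain the expert. Their Logger framework minimizes regret over mixtures of policies, and it is oracle-efficient when the class has a small separator set. Their later work [LZ24] allows any class, but needs samples from a distribution that covers the states visited by all mixtures. Both papers motivate their assumptions by the hardness of online learning against an arbitrary adversary [HK16].

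That hardness result does not apply to IL directly. A Markov decision process (MDP) is fixed in advance, can be restarted, and has only $H$ steps in which to react to a learner that may run for $H^{100}$ steps. In fact Forward Training [RB10], which fits one classifier per step, is oracle-efficient for *every* class. Its guarantee is weaker than that of DAgger with mixed policies in three ways: the approximation term is larger, the policy depends on time, and the number of annotations grows linearly in $H$. This leaves a basic question. Do the benefits of DAgger require online learning, or could a better reduction obtain them from classification alone?

**An overview of our results.** We prove that *each one* of the three benefits is computationally equivalent to adversarial online learning, and so is low static regret with mixed policies (Section 3). To our knowledge, this is the first computational converse to DAgger. The theorem covers every family of policy classes, provided that the IL algorithm also handles direct sums of them. This proviso is automatic for linear classifiers, decision trees and circuits.

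The main step turns an arbitrary imitation learner into an online learner (Section 4). We hide online sequences in an MDP whose horizon is polylogarithmic in their length. The MDP acts as a binary counter and releases labels only in their original order. A successful imitator has no time to release them all, so it must predict some of them.

We then separate interactive IL from classification (Section 5). Under one-way functions, quadratic error compounding is computationally unavoidable, even when $\mu=1$ and classification is easy. In the oracle model we obtain an unconditional $2^{\Omega(\sqrt H)}$ lower bound. Li and Zhang [LZ22] proved hardness for dynamic regret. Our bounds apply to static regret, and also to the final cost of learners that may output any policy. Appendix A discusses further related work.

## 2 Preliminaries

**Basic definitions.** Write $[k]=\{1,\dots,k\}$, $I(\cdot)$ for an indicator, and $\mathrm{TV}$ for total variation distance. Accuracy parameters $\epsilon$ are reciprocals of integers larger than one.

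**Policy families.** A *policy family* specifies, for every $n$:

- a set $\mathcal X_n$ of features, each of $\mathrm{poly}(n)$ bits;
- an action set $\mathcal A$ of size $2\le A\le\mathrm{poly}(n)$;
- a class $\mathcal B_n$ of maps $\mathcal X_n\to\mathcal A$, each having a $\mathrm{poly}(n)$-bit description from which it can be evaluated in polynomial time.

The *direct sum* $\mathcal B=\mathcal B_n^{\oplus k}$ has feature space $[k]\times\mathcal X_n$. It consists of the maps $(i,x)\mapsto h_i(x)$ with $h_1,\dots,h_k\in\mathcal B_n$.

A *cost-sensitive classification (CSC) oracle* takes a list of pairs $(x,\vec c)$ with $\vec c\in\mathbb R^A$. It returns an $h\in\mathcal B_n$ minimizing $\sum\vec c(h(x))$. An oracle for the direct sum is obtained with $k$ calls.

**Episodic MDPs.** An *instance* consists of a layered MDP with horizon $H$ and costs in $[0,1]$, and a deterministic expert $\pi^E$. A state $s$ is a $\sigma$-bit string that includes its time step and a feature $\phi(s)\in[k]\times\mathcal X_n$. Policies in $\mathcal B$ act on $\phi(s)$, while the expert may use all of $s$.

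A randomized policy is *reactive* if it samples each action independently from a distribution that depends only on $\phi(s)$. Following [LZ22], the mixed class $\Pi_{\mathcal B}$ contains the policies that draw a fresh $h$ at every step from a fixed distribution on $\mathcal B$. Writing $\Pi_{\rm re}$ for the reactive policies and $\Pi_{\rm all}$ for all policies, we have $\Pi_{\mathcal B}\subseteq\Pi_{\rm re}\subseteq\Pi_{\rm all}$.

Let $J(\pi)$ be the expected total cost of $\pi$, and $d_\pi$ the law of its state at a uniformly random step. Let $L(\pi)$ be the expected fraction of steps at which $\pi$ disagrees with the expert, and let
$$F_\pi(h)=\Pr_{s\sim d_\pi}\big(h(\phi(s))\ne\pi^E(s)\big).$$
An instance is *$\mu$-recoverable* if the expert's advantage function is bounded by $\mu$ in absolute value. Then $J(\pi)-J(\pi^E)\le\mu H\,L(\pi)$ [RGB11].

**Regret and approximation error.** The static regret of a list $\pi_1,\dots,\pi_N$, and the approximation error of $\mathcal B$ along a policy set $\Pi$, are
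$$\mathrm{SReg}_N=\sum_{i=1}^NL(\pi_i)-\min_{h\in\mathcal B}\sum_{i=1}^NF_{\pi_i}(h),\qquad \mathrm{Bias}(\mathcal B,\Pi)=\sup_{N,\ \upsilon_1,\dots,\upsilon_N\in\Pi}\ \min_{h\in\mathcal B}\frac1N\sum_{i=1}^NF_{\upsilon_i}(h).$$
The second quantity is the supremum over $N$ of the bias in [LZ22]. We say that a learner with output $\hat\pi$ *competes along $\Pi$* if, on every $\mu$-recoverable instance,
$$\mathbb E\big[J(\hat\pi)-J(\pi^E)\big]\le\mu H\big(\mathrm{Bias}(\mathcal B,\Pi)+\epsilon\big).$$
A smaller $\Pi$ gives a stronger guarantee. The algorithms of [LZ22, LZ24] compete along $\Pi_{\mathcal B}$ under their respective assumptions.

**Interactive IL.** A learner runs episodes with actions of its choice and observes the full states, but not the costs. It may request the annotation $\pi^E(s)$ of any visited state, and it may call the CSC oracle. Its output is a program that acts without the expert. Unless stated otherwise, this program may be randomized and history-dependent. The learner is *efficient* if training and executing the output take time $\mathrm{poly}(n,k,H,\sigma,1/\epsilon)$.

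All our algorithms are *nonuniform*: they may use a polynomial-length advice string that depends only on the numerical parameters. The *size* of an algorithm is its running time plus its advice length. Randomized algorithms may sample from rational distributions.

**Online learning.** The family is *efficiently online learnable* if, for all $n$ and $\epsilon$, there are $T\le\mathrm{poly}(n,1/\epsilon)$ and a deterministic oracle algorithm of size $\mathrm{poly}(n,1/\epsilon)$ with the following property. On every sequence $(x_t,y_t)_{t\le T}$ in $\mathcal X_n\times\mathcal A$, it computes an action distribution $f_t(\cdot\mid x_t)$ from $x_t$ and the earlier examples, and
$$\sum_{t=1}^T\big(1-f_t(y_t\mid x_t)\big)\le\min_{h\in\mathcal B_n}\sum_{t=1}^TI(h(x_t)\ne y_t)+\epsilon T.$$
The learner may be improper. Each $f_t$, viewed as a function of the next feature, is a reactive policy.

## 3 A converse to DAgger

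### 3.1 What can classification alone achieve?

**Proposition 1** (Forward Training [RB10]). *For every family, an efficient learner competes along $\Pi_{\rm all}$ using $O(H\ln(2|\mathcal B|)/\epsilon^2)$ annotations.*

Thus some form of interactive IL always reduces to classification. Our main theorem says that improving on this baseline in any of DAgger's three ways requires online learning.

**Theorem 2.** *Fix any policy family and any CSC oracle for it. The following statements are equivalent, where the IL learners must handle all direct sums $\mathcal B=\mathcal B_n^{\oplus k}$.*

1. *The family is efficiently online learnable.*
2. *An efficient learner outputs a list $\pi_1,\dots,\pi_N\in\Pi_{\mathcal B}$, of possibly random length, with $\mathbb E[\mathrm{SReg}_N/N]\le\epsilon$.*
3. *An efficient learner competes along $\Pi_{\mathcal B}$.*
4. *An efficient learner competes along $\Pi_{\rm all}$ and always outputs a reactive policy.*
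5. *For some constant $\gamma>0$, an efficient learner competes along $\Pi_{\rm all}$ using at most $H^{1-\gamma}\,\mathrm{poly}(n,k,\sigma,1/\epsilon)$ annotations.*

Statements 3 and 5 place no restriction on the output policy. Statement 1 will give statement 5 with $\gamma=1$. So for every family, the optimal exponent of $H$ in the number of annotations is either $0$ or $1$.

Many families already contain their direct sums, up to an efficient encoding of features and a polynomial increase in $n$. Linear classifiers use one block of coordinates per summand, and trees and circuits branch on the index of the summand. For such families the same proof gives Theorem 2 with $k=1$.

### 3.2 From improper online learners to mixed policies

Statement 2 implies statements 3 and 4: output a uniformly random member of the list. The next proposition gives the other implications from statement 1.

**Proposition 3.** *Statement 1 implies statement 2, and it implies statement 5 with $\gamma=1$.*

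The second claim is the usual DAgger argument. For the first, the online learner's policy $f$ need not be a mixture. Algorithm 1 tries to approximate $f$ by a mixture on the states that $f$ itself visits. If it fails, it obtains an artificial example on which every $h\in\mathcal B$ beats $f$ in expectation. Low regret prevents this from happening in almost all rounds.

**Algorithm 1.** Set $\rho=\epsilon^2/(16AH^2)$. Repeat the following for $N$ rounds.

1. Let $f$ be the current policy of an online learner for $\mathcal B$. Draw $K$ independent states from $d_f$, with features $x_1,\dots,x_K$. Define
$$\langle u,v\rangle=\frac1K\sum_{r=1}^K\sum_{a\in\mathcal A}u(a\mid x_r)\,v(a\mid x_r),$$
treating deterministic policies as point masses. Set $z_0=0$.
2. For $q=1,\dots,1/\rho$, call the oracle to find $h_q\in\arg\min_{h\in\mathcal B}\langle z_{q-1},f-h\rangle$.
   - Suppose $q>1$ and $g=z_{q-1}/(q-1)$ satisfies $\langle g,f-h_q\rangle\ge\rho$. Draw $r\in[K]$ uniformly, and draw $y$ with probability $(1-g(y\mid x_r))/A$. Give $(x_r,y)$ to the online learner and end the round.
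   - Otherwise set $z_q=z_{q-1}+f-h_q$.
3. If the round has not ended, append the uniform mixture of $h_1,\dots,h_{1/\rho}$ to the output list. Draw a fresh $s\sim d_f$ and give $(\phi(s),\pi^E(s))$ to the online learner.

If the list is empty at the end, output any policy in $\mathcal B$. Appendix B specifies $N$ and $K$ and gives the analysis.

## 4 Reducing online learning to imitation learning

We now show that each of statements 3, 4 and 5 implies statement 1. The supporting results are proved in Appendix C.

### 4.1 Three MDPs built from labeled examples

Fix $\epsilon$, positive integers $\ell$ and $R$, and a threshold $\theta\in[0,1-1/A]$. We use
$$m=\frac{4\ell}{\epsilon^2},\qquad H=mR,\qquad \omega=\frac{2\ell+2}{R},\qquad\text{and assume}\quad \omega\le\epsilon,\quad H\le\epsilon2^\ell. \tag{1}$$

A *lock* is a list of $m$ labeled examples, and a *stream* is a list of $2^\ell$ locks. The MDPs are built from $\ell$ streams and one extra example $(x_0,y_0)$. Lock $(j,t)$ is the $t$-th lock of stream $j$.

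An episode has $R$ blocks of $m$ steps. A block *displays* a lock if its states carry that lock's features in order. The block's *error* is the fraction of the agent's actions that differ from the lock's labels. It *passes* if its error is at most $\theta+2\epsilon$, and *fails* otherwise. There are two ways to display a lock:

- In a *drill*, the expert plays the lock's labels.
- In a *probe*, the expert plays one fixed action, so annotations reveal nothing about the labels.

**The chain.** Every block is a drill. An episode starts at lock $(1,1)$. It moves from $(1,t)$ to $(1,t+1)$ after a pass, and repeats $(1,t)$ after a failure.

**The two trees.** For $j\in[\ell]$, identify the $t$-th binary string of length $j$, in lexicographic order, with lock $(j,t)$. The instance also contains a table $\xi:\{0,1\}^m\times[H]\to\mathcal A$, which we choose uniformly at random. Each episode begins with a uniformly random, visible tag $r\in\{0,1\}^m$.

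The trees use three more kinds of block, whose states all have feature $x_0$. In *entry* and *trap* blocks, the expert plays $\xi(r,\tau)$ at step $\tau$. In *idle* blocks, it plays $y_0$. An episode proceeds as follows.

1. The first block is an entry block. If the agent matches all $m$ expert actions, the remaining blocks are idle. Otherwise the next block probes the string $0$.
2. After a failed probe of $v$, probe $v0$ if $|v|<\ell$, and drill $v$ if $|v|=\ell$.
3. After a passed probe of $w0$, probe $w1$. After a passed probe of $w1$, drill $w$; if $w$ is empty, the remaining blocks are idle instead.
4. A drill with error at most $\theta$ raises an *alarm*. In the **unguarded tree**, a drill repeats until the episode ends. In the **guarded tree**, it repeats until an alarm, after which all blocks are traps.

An episode contains at most $2\ell$ probes and drills at most one lock. It drills a lock only after failing that lock's probe. A reactive policy behaves alike on the two displays, so it almost never raises an alarm. The trap penalizes policies that behave differently on them.

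**States and costs.** A state records the step, the block type, the index of the displayed lock, the actions taken so far in the block, the feature, and the tag if there is one. This gives a layered MDP with $\sigma=\mathrm{poly}(n,m,\log R)$. The cost is $I(a\ne\pi^E(s))$. All three instances are therefore $1$-recoverable, and $J(\pi)-J(\pi^E)=H\,L(\pi)$.

**Lemma 4.** *Suppose that some $h^*\in\mathcal B$ has $h^*(x_0)=y_0$ and errs on at most a fraction $\beta^*$ of each lock used by the MDP. In the chain and the unguarded tree, $\mathrm{Bias}(\mathcal B,\Pi_{\rm all})\le\beta^*+\omega$. In the guarded tree, $\mathrm{Bias}(\mathcal B,\Pi_{\rm re}\cup\{\pi^E\})\le\beta^*+\omega$.*

### 4.2 A good imitator must predict unseen labels

A *run* consists of training followed by one test episode of the output policy. A learner is *bounded* if every run contains at most $\epsilon2^\ell$ actions, annotations and examples passed to the oracle, in total.

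In a tree, a lock is *opened* when its first drill of the run begins. In the chain, it is opened when a state displaying it is first annotated. A *break* occurs when a block passes while its lock is still unopened.

**Lemma 5.** *Consider a bounded learner in one of the following cases:*

- *the guarded tree;*
- *the unguarded tree, with reactive output;*
- *the chain, with at most $\epsilon R$ annotations.*

*Then $\mathbb E\,L(\hat\pi)\ge\theta-3\epsilon-\Pr(\text{the run has a break})$.*

The next lemma says that the first break is a legitimate online prediction. Let $E_{j,t,b}$ be the event that the first break occurs on lock $(j,t)$ in the $b$-th block of the run.

**Lemma 6.** *Fix $j,t,b$. The first $b$ blocks of the run can be simulated, with polynomial overhead, without the labels of lock $(j,t)$ and without any part of the locks $(j,t')$ with $t'>t$. When both use the same randomness, the simulation agrees with the true run on $E_{j,t,b}$.*

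### 4.3 From a break to a no-regret learner

Let $T=2^\ell/\epsilon$, and let $\mathcal D$ be any distribution on $(\mathcal X_n\times\mathcal A)^T$. A *track* is obtained by drawing a sequence from $\mathcal D$ and applying a uniformly random cyclic shift. To *draw the locks from $\mathcal D$*, take $m$ independent tracks for each stream, and let lock $(j,t)$ consist of the $t$-th examples of the tracks of stream $j$.

Each track occupies its own summand of $\mathcal B_n^{\oplus k}$, where $k=m\ell+1$. The last summand holds $(x_0,y_0)$, a fixed example labeled by a fixed member of $\mathcal B_n$.

A break predicts many independent labels with a small probability. The following threshold direct product lemma turns this into a good prediction of one label. Results of this kind are known [IJK09]; we include a short proof of the form we need.

**Lemma 7.** *Let $(W_i,Y_i)_{i\le m}$ be independent copies of $(W,Y)$. Suppose that a randomized algorithm $G$, given $W_1,\dots,W_m$, guesses $Y_1,\dots,Y_m$ with at most $\kappa m$ errors with probability at least $\eta$. If $\ln(1/\eta)\le\epsilon^2m$, then $Y$ can be guessed from $W$ with error probability at most $\kappa+5\epsilon$, using $\lceil1/(\epsilon\eta)\rceil$ runs of $G$ and fresh samples of $(W,Y)$.*

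**Proposition 8.** *Draw the locks from $\mathcal D$. Suppose that a learner of size at most $\epsilon2^\ell$, including its test episode, makes a break with probability at least $\epsilon$. Then some deterministic online predictor of size $\mathrm{poly}(n,2^\ell)$ has expected error rate at most $\theta+8\epsilon$ on $\mathcal D$. The size bound does not depend on $\mathcal D$.*

A minimax argument removes the distribution.

**Lemma 9.** *Suppose that for every $\mathcal D$, some deterministic online predictor of size at most $S$ has expected regret at most $cT$ on $\mathcal D$. Then a deterministic online learner of size $\mathrm{poly}(S,n,T,1/\epsilon)$ has regret at most $(c+\epsilon)T$ on every sequence.*

**Proof of Theorem 2.** It remains to deduce statement 1 from each of statements 3, 4 and 5. We use the guarded tree, the unguarded tree and the chain, respectively.

For the trees, set $R=(2\ell+2)/\epsilon$. For the chain, take the least $R\ge(2\ell+2)/\epsilon$ for which the annotation bound is at most $\epsilon R$. That bound is $(mR)^{1-\gamma}\mathrm{poly}(n,m,\log R,1/\epsilon)$, so $R\le\mathrm{poly}(n,\ell,1/\epsilon)$.

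In every case the learner, including its test episode, has size $\mathrm{poly}(n,\ell,1/\epsilon)$. We can therefore choose $\ell=O(\log(n/\epsilon))$ so that this size is at most $\epsilon2^\ell$. Then (1) holds and $T\le\mathrm{poly}(n,1/\epsilon)$.

Now fix any $\mathcal D$. Let $\beta$ be the expected error rate of the best policy in hindsight on a sequence from $\mathcal D$, and set $\theta=\beta+7\epsilon$. If $\theta>1-1/A$, uniform guessing has expected regret at most $7\epsilon T$, and so does some fixing of its coins.

Otherwise draw the locks from $\mathcal D$. Let $h^*$ use, in each track's summand, a best policy for that track's sequence. Because of the random shifts, the errors of $h^*$ on any one lock are $m$ independent Bernoulli$(\beta)$ variables. Fewer than $2^{\ell+1}$ locks are used. By the sub-Gaussian maximal inequality, its largest error $\beta^*$ on these locks satisfies
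$$\mathbb E\beta^*\le\beta+\sqrt{\frac{\ln 2^{\ell+1}}{2m}}\le\beta+\epsilon.$$
The learner's guarantee and Lemma 4 give $\mathbb E\,L(\hat\pi)\le\beta+3\epsilon$. By Lemma 5, a break has probability at least $\theta-\beta-6\epsilon=\epsilon$. Proposition 8 gives a predictor with expected regret at most $15\epsilon T$ on $\mathcal D$.

Since $\mathcal D$ was arbitrary, Lemma 9 gives regret at most $16\epsilon T$ on every sequence. Rescaling $\epsilon$ completes the proof. ∎

## 5 Computational hardness of avoiding compounding error

Write $\mathrm{Bias}^+=\mathrm{Bias}(\mathcal B,\Pi_{\mathcal B}\cup\{\pi^E\})$, and let $\mu=1$. Up to an estimation error of $\epsilon H$, behavior cloning efficiently achieves suboptimality $H^2\,\mathrm{Bias}^+$. Logger with exponential weights achieves $H\,\mathrm{Bias}^+$, but it enumerates $\mathcal B$ [LZ22]. We show that this gap cannot be closed efficiently. Both proofs are in Appendix D.

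**Theorem 10.** *Assume that there are one-way functions secure against polynomial-size circuits. Then there is a policy family with two actions whose CSC problem is solvable exactly in polynomial time, and whose direct sums have the following properties for every constant $\gamma\in(0,1]$.*

*(a) All five statements of Theorem 2 are false.*

*(b) No efficient learner guarantees, on all $1$-recoverable instances,*
$$\mathbb E\big[J(\hat\pi)-J(\pi^E)\big]\le H^{2-\gamma}\,\mathrm{Bias}^++H/10.$$

*(c) No efficient learner with $H^{1-\gamma}\,\mathrm{poly}(n,k,\sigma)$ annotations has expected suboptimality at most $H/10$ on all $1$-recoverable instances with $\pi^E\in\mathcal B$.*

For the unconditional bound, consider *black-box learners*. Such a learner knows the feature space but not the class. Each CSC call returns the full table of a minimizer. Computation is free, and we count only actions, annotations and examples passed to the oracle as steps.

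**Theorem 11.** *Let $H$ be a multiple of $2^{14}\ell$ with $2^{22}\ell^2\le H\le2^{\ell-6}$. For every black-box learner whose runs take at most $2^{\ell-6}$ steps, there are a two-action class with $\ln|\mathcal B|=O(\ell^3)$, a CSC oracle for it, and a $1$-recoverable instance of horizon $H$ such that*
$$\mathrm{Bias}^+\le\frac{2^{16}\ell^2}{H}\le\frac1{64},\qquad\mathbb E\big[J(\hat\pi)-J(\pi^E)\big]\ge\frac{3H}{16}.$$
*In particular, taking $H=2^{22}\ell^2$, achieving $\mathbb E[\mathrm{SReg}_N/N]\le1/6$ with policies in $\Pi_{\mathcal B}$ requires $2^{\Omega(\sqrt H)}$ steps.*

**Discussion and comparison.** Taking $\ell=\Theta(\log^2H)$ in Theorem 11 shows that every black-box learner with polynomially many steps can suffer suboptimality $\Omega(H^2\,\mathrm{Bias}^+/\log^4H)$. Table 1 compares the known guarantees. By Theorems 2 and 10, none of the three advantages of its last row over its middle row is available efficiently for all classes.

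| Algorithm | Approximation term | Reactive output | Annotations | Oracle-efficient for all classes |
|---|---|---|---|---|
| Behavior cloning | $H^2\,\mathrm{Bias}(\mathcal B,\{\pi^E\})$ | yes | $H^2/\epsilon^2$ | yes |
| Forward Training | $H\,\mathrm{Bias}(\mathcal B,\Pi_{\rm all})$ | no | $H/\epsilon^2$ | yes |
| Logger with exponential weights | $H\,\mathrm{Bias}(\mathcal B,\Pi_{\mathcal B})$ | yes | $1/\epsilon^2$ | no |

*Table 1: Guarantees for $\mu=1$ and estimation error $\epsilon H$, omitting factors of $\ln|\mathcal B|$.*

## 6 Conclusion

With discrete actions and expert action feedback, each of DAgger's three advantages over Forward Training is computationally equivalent to online learning. A classification oracle alone provides none of them.

The converse uses nonuniform advice and direct sums, and we do not know whether either can be removed in general. The exact exponent in Theorem 11 is also open. Our hard MDPs are worst-case, so assumptions on the dynamics, such as that of [LZ24], remain a way around these bounds.

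# Appendix

## A Additional related works

**The value of interaction.** In the realizable case, interaction gives no worst-case gain over log-loss behavior cloning when annotations are counted per trajectory [FBM24]. It does help when they are counted per state [LZ25]. Theorem 10(c) shows that the horizon-free annotation bound of [LZ25] cannot always be attained efficiently. Benefits of interaction under other structural assumptions appear in [V+26, Z+26].

**Computational lower bounds.** Rohatgi et al. [R+25] prove barriers for misspecified IL, with error measured by the Hellinger distance between trajectory laws. We study the DAgger benchmark with an interactive expert. Golowich et al. [GMR24] cryptographically separate reinforcement learning from supervised learning; there the difficulty is exploration without an expert. Oracle lower bounds for online learning appear in [HK16, AHR25]. Online learning is oracle-efficient for smoothed data [VBRS26], and given a conditional simulator of the data process [VSGR26]. Neither condition is automatic in IL, where the data depend on the learned policy.

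**Sources of our techniques.** The class in Theorem 10 adapts Blum's one-way sequences [Blu94], also used in [Bun20], so that exact CSC is easy. The class in Theorem 11 follows the hidden-threshold idea in [AHR25]. The proof of Lemma 7 uses soft rejection sampling [BIN97, IJK09] and a relative entropy argument [Raz98, CP15]. Lemma 9 is the minimax argument familiar from Nisan's proof of the hard-core lemma [Imp95]. Step 2 of Algorithm 1 is a Frank–Wolfe-type procedure that either separates a point from a convex hull or decomposes it, in the spirit of [HHLL18]. Online learning with sparse votes of hypotheses is studied in [HLM21]. Combination locks are a standard device in reinforcement learning lower bounds.

## B Deferred materials from Section 3

**Proof of Proposition 1.** For $\tau=1,\dots,H$, run $h_1,\dots,h_{\tau-1}$ to sample $O(\ln(2|\mathcal B|)/\epsilon^2)$ states at step $\tau$. Annotate them, and let $h_\tau$ minimize the empirical error. The output $\hat\pi$ plays $h_\tau$ at step $\tau$.

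The training distribution of $h_\tau$ is exactly the law of the $\tau$-th state under $\hat\pi$, and its expected excess error there is at most $\epsilon$. A sum of minima is at most the minimum of the sums. Hence
$$\mathbb E\,L(\hat\pi)\le\mathbb E\min_hF_{\hat\pi}(h)+\epsilon\le\mathrm{Bias}(\mathcal B,\Pi_{\rm all})+\epsilon.\qquad∎$$

**Proof of Proposition 3.** Fix $\alpha>0$. Run one copy of the online learner per summand, with accuracy $\alpha/4$. Restart a copy whenever it has received $T$ examples. On any $N$ examples, the regret against $\mathcal B$ is at most $\alpha N/4+kT$. Take
$$N=\big\lceil\max\{4kT/\alpha,\ 32\ln(|\mathcal B|/\epsilon)/\alpha^2\}\big\rceil.$$
Let $\Delta_i(h)$ be the expected regret against $h$ in round $i$, conditioned on everything before that round's example is drawn. By Azuma's inequality and a union bound, with probability at least $1-\epsilon$,
$$\sum_{i=1}^N\Delta_i(h)\le\alpha N\quad\text{for all }h\in\mathcal B. \tag{2}$$

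*Statement 5.* Take $\alpha=\epsilon$. In round $i$, annotate one state drawn from $d_{f_i}$, where $f_i$ is the current online policy. Then $\Delta_i(h)=L(f_i)-F_{f_i}(h)$. By (2), a uniformly random $f_i$ has expected loss at most $\mathrm{Bias}(\mathcal B,\Pi_{\rm all})+2\epsilon$. The number of annotations is $N=\mathrm{poly}(n,k,1/\epsilon)$.

*Statement 2.* Run Algorithm 1 with
$$\alpha=\frac{\epsilon\rho}{4A},\qquad K=\left\lceil\frac{\rho^{-1}\ln|\mathcal B|+\ln(N/\epsilon)}{2\rho}\right\rceil.$$

First consider a round that ends in step 2. Here $g$ is a difference of two policies. Its entries are at most $1$ and sum to zero over actions, so the label distribution is valid. For every $h\in\mathcal B$, the choice of $h_q$ gives
$$\Delta_i(h)=\mathbb E\big[h(y\mid x_r)-f(y\mid x_r)\big]=\frac{\langle g,f-h\rangle}{A}\ge\frac\rho A.$$

Let $\mathcal I$ be the set of rounds that reach step 3. For $i\in\mathcal I$ we have $\Delta_i(h)=L(f_i)-F_{f_i}(h)\ge-1$. So (2) gives $-|\mathcal I|+(N-|\mathcal I|)\rho/A\le\alpha N$, and hence $|\mathcal I|\ge\rho N/(4A)$. Applying (2) again,
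$$\sum_{i\in\mathcal I}\big(L(f_i)-F_{f_i}(h)\big)\le\alpha N\le\epsilon|\mathcal I|\quad\text{for all }h\in\mathcal B. \tag{3}$$

In a round $i\in\mathcal I$, every iteration satisfies $\|z_q\|^2\le\|z_{q-1}\|^2+2(q-1)\rho+2$. The appended mixture $\pi_i$ therefore has $\|f_i-\pi_i\|^2=\|\rho z_{1/\rho}\|^2\le3\rho$. By Cauchy–Schwarz, the average TV distance between the two action distributions on the $K$ sampled states is at most $\sqrt{A\rho}$.

There are at most $|\mathcal B|^{1/\rho}$ possible mixtures. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$, every $i\in\mathcal I$ satisfies
$$\mathbb E_{s\sim d_{f_i}}\mathrm{TV}\big(f_i(\cdot\mid s),\pi_i(\cdot\mid s)\big)\le\sqrt{A\rho}+\sqrt\rho\le\frac{\epsilon}{2H}.$$
Coupling the two policies until their first different action shows that their trajectory laws are within TV distance $\epsilon/2$.

The quantity $L(\pi)-F_\pi(h)$ is the expectation of a fixed function of the trajectory with values in $[-1,1]$. Replacing $f_i$ by $\pi_i$ thus changes each term of (3) by at most $\epsilon$. The list has average regret at most $2\epsilon$ with probability at least $1-2\epsilon$, and so at most $4\epsilon$ in expectation. All parameters are polynomial. Rescaling $\epsilon$ proves both claims. ∎

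## C Deferred materials from Section 4

### C.1 Properties of the MDPs

**Proof of Lemma 4.** It suffices to bound $F_\upsilon(h^*)$ for every policy $\upsilon$ in the relevant set. The policy $h^*$ disagrees with the expert on at most a fraction $\beta^*$ of each drill, and never in an idle block. There are at most $2\ell+1$ entry and probe blocks. On a trajectory without traps, its disagreement rate is therefore at most $\beta^*+(2\ell+1)/R$. This covers the chain and the unguarded tree. It also covers the expert's own trajectory in the guarded tree, which is idle after the entry block.

Now let $\upsilon$ be reactive, and let $e_v$ be its expected error on lock $v$. This value is the same in a probe and in a drill, and the actions within a block are independent. An alarm on $v$ requires a probe with error above $\theta+2\epsilon$ and a drill with error at most $\theta$. So either the probe exceeds $e_v$ by more than $\epsilon$, or the drill falls below $e_v$ by more than $\epsilon$. Hoeffding's inequality and a union bound over the $R\le2^\ell$ blocks give, in either tree,
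$$\Pr{}_\upsilon(\text{alarm})\le Re^{-2m\epsilon^2}=Re^{-8\ell}\le1/R. \tag{4}$$
Adding this probability to the bound above gives $\beta^*+\omega$. ∎

The next two proofs use the following fact about the trees.

**Fact.** *Until the first break, every opened node has all of its descendants opened.*

Indeed, an internal node $w$ is drilled only after probes of $w0$ and $w1$ have passed. If there has been no break, both children were opened earlier. The fact follows by induction on time.

**Proof of Lemma 5.** *The chain.* At most $\epsilon R$ locks are opened, and an episode passes each lock at most once. Without a break, at least $(1-\epsilon)R$ blocks of the test episode fail. Its disagreement rate is then at least $\theta-\epsilon$, which proves the claim.

*The trees.* Draw the tags of all potential training episodes in advance; there are at most $\epsilon2^\ell$ of them. Let $\mathcal G$ be the event that all of the following hold:

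- the test tag $r$ differs from all training tags;
- the test episode does not match the expert throughout its entry block;
- the run has no break;
- in the unguarded case, the test episode raises no alarm.

If $r$ is new, training reveals nothing about $\xi(r,\cdot)$. So the first two conditions fail with total probability at most $(\epsilon2^\ell+1)2^{-m}\le\epsilon$. By (4), the last fails with probability at most $1/R\le\epsilon$. Hence $\Pr(\mathcal G^c)\le2\epsilon+\Pr(\text{break})$.

On $\mathcal G$, the test episode cannot pass both strings $0$ and $1$. By the Fact, this would require all $2^{\ell+1}-2$ locks to be open, whereas there are fewer than $2^\ell$ episodes and each opens at most one lock. So the test episode has no idle block. It has at most $2\ell+1$ entry and probe blocks, and at most one alarm. At least $R-2\ell-2$ of its blocks are therefore traps, or drills with error above $\theta$.

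When $r$ is new, the run does not depend on the entries $\xi(r,\tau)$ with $\tau>m$. Conditioned on $\mathcal G$ and on the run, these entries remain uniform. Each trap step thus has expected cost $1-1/A\ge\theta$. We conclude that
$$\mathbb E\,L(\hat\pi)\ge\Pr(\mathcal G)(1-\omega)\theta\ge\theta-3\epsilon-\Pr(\text{break}).\qquad∎$$

**Proof of Lemma 6.** Run the learner, sampling tags and entries of $\xi$ as needed. Declare that every block displaying lock $(j,t)$ before block $b$ fails. Compute all other transitions and annotations from the available data. Stop with an arbitrary output if unavailable data are needed, or if the learner exceeds its step bound.

Suppose that $E_{j,t,b}$ holds. Lock $(j,t)$ is unopened through block $b$, so no annotation needs its labels. Its earlier displays did fail, since a pass would have been an earlier break. In a tree these displays were all probes, so no alarm depends on its labels either. It remains to show that no later lock of stream $j$ is displayed.

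In the chain, displaying a later lock requires first passing $(j,t)$, which has not happened. In a tree, let $v$ be the string of lock $(j,t)$ and let $v'$ be a later string of the same length. Let $w$ be their longest common prefix, so that $w0$ is a prefix of $v$ and $w1$ is a prefix of $v'$. An episode reaches $v'$ only after passing $w0$. Before the first break, this implies that $w0$ is open. By the Fact, $v$ is then open too, a contradiction. ∎

### C.2 Constructing the online learner

**Proof of Lemma 7.** By rounding down, assume that $\kappa m$ is an integer. Let $P$ be the joint law of the $m$ pairs and the randomness of $G$. Let $e_i$ indicate that guess $i$ is wrong, and put $e=\sum_ie_i$. Define
$$w=(1-\epsilon)^{(e-\kappa m)_+},\qquad w_i=(1-\epsilon)^{(e-e_i-\kappa m)_+}.$$
Then $(1-\epsilon)w_i\le w\le w_i\le1$ and $\mathbb E_Pw\ge\eta$. The weight $w_i$ can be computed without $Y_i$.

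*The guesser.* Choose $i\in[m]$ uniformly and set $W_i=W$. In each trial, draw the other pairs afresh and run $G$. With probability $w_i$, accept and output the $i$-th guess. After $M=\lceil1/(\epsilon\eta)\rceil$ rejected trials, output an arbitrary label.

*Tilted laws.* Let $P'$ and $P'_i$ have densities proportional to $w$ and $w_i$ with respect to $P$. Pointwise $P'\ge(1-\epsilon)P'_i$, so $\mathrm{TV}(P',P'_i)\le\epsilon$. By Jensen's inequality,
$$\epsilon\,\mathbb E_{P'}(e-\kappa m)_+\le\mathbb E_{P'}\ln\frac1w\le\ln\frac1{\mathbb E_Pw}\le\epsilon^2m.$$
Hence the average of $P'(e_i=1)$ over $i$ is at most $\kappa+\epsilon$.

Let $\delta_i$ be the TV distance between the laws of $(W_i,Y_i)$ under $P'$ and under $P$. Since $P$ is a product measure, the KL divergences between these marginals sum to at most $\mathrm{KL}(P'\|P)\le\ln(1/\eta)\le\epsilon^2m$. By Pinsker's and Jensen's inequalities, the average of $\delta_i$ is at most $\epsilon$.

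*Error of the guesser.* Fix $i$. Suppose first that the input pair has the law of $(W_i,Y_i)$ under $P'_i$. With unlimited trials, the accepted experiment would have law exactly $P'_i$. Its error probability would be $P'_i(e_i=1)\le P'(e_i=1)+\epsilon$.

Put $z=\mathbb E_P[w_i\mid W_i]$. All $M$ trials are rejected with probability
$$\frac{\mathbb E_P[z(1-z)^M]}{\mathbb E_Pw_i}\le\frac1{M\eta}\le\epsilon.$$
Finally, changing the input law to the true one adds at most $\epsilon+\delta_i$. The error probability is thus at most $P'(e_i=1)+3\epsilon+\delta_i$. Its average over $i$ is at most $\kappa+5\epsilon$. ∎

**Proof of Proposition 8.** Fewer than $2^{\ell+1}$ locks are used, and a run has at most $\epsilon2^\ell$ blocks. So some event $E_{j,t,b}$ has probability at least $\eta=2^{-2\ell-1}$.

For track $i$ of stream $j$, let $W_i$ consist of its first $t-1$ examples and its $t$-th feature. Let $Y_i$ be its $t$-th label. These pairs are independent and identically distributed. Let $G$ run the simulation of Lemma 6, treating the other streams as internal randomness, and output the actions of block $b$.

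With probability at least $\eta$, at most $(\theta+2\epsilon)m$ of these guesses are wrong. Also $\ln(1/\eta)\le4\ell=\epsilon^2m$. Lemma 7 gives a guesser with error probability at most $\theta+7\epsilon$.

At position $p\ge t$ of an online sequence, apply this guesser to the last $t-1$ examples and the current feature. Predict arbitrarily at earlier positions. Because the shift of a track is uniform, the guesser's error probability equals its average error over all $T$ cyclic windows of a sequence from $\mathcal D$. The first $t-1$ positions add at most $2^\ell/T=\epsilon$ to the error rate.

The predictor uses $\mathrm{poly}(n,2^\ell)$ time, coins and auxiliary samples from $\mathcal D$. The coins and samples are independent of the online sequence. By averaging, they can be fixed as advice without increasing the expected error. The advice also stores $j,t,b$ and the two integer thresholds on the number of errors in a block. ∎

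**Proof of Lemma 9.** There are finitely many predictors of size at most $S$, and at most $2^{T\,\mathrm{poly}(n)}$ sequences. By the minimax theorem, some distribution over these predictors has expected regret at most $cT$ on every sequence.

Draw $T\,\mathrm{poly}(n)/\epsilon^2$ predictors from this distribution. By Hoeffding's inequality and a union bound, some such sample has average regret at most $(c+\epsilon)T$ on every sequence. Store the sample as advice, and output the empirical distribution of its predictions in each round. The loss is linear, so the regret of this learner equals the average regret of the sample. ∎

## D Deferred materials from Section 5

### D.1 Proof of Theorem 10

**The family.** One-way functions yield a pseudorandom generator from $n$ to $2n$ bits that is secure against polynomial-size circuits [HILL99]. Consider a binary tree of depth $n$, with leaves numbered $0,\dots,2^n-1$. As in [GGM86], an $n$-bit key at a node determines keys at its two children, namely the two halves of the generator's output.

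For a leaf $t$, let $C(t)$ be the set of nodes $w0$ such that $w1$ is a prefix of $t$. The subtrees below $C(t)$ partition the leaves smaller than $t$. A feature $x$ consists of a leaf $t$, called its index, and an arbitrary key for each node of $C(t)$.

Let $t'<t$. The leaf $t'$ and every node of $C(t')$ each lie in exactly one subtree rooted in $C(t)$. So $x$ determines, in polynomial time, a feature $x|_{t'}$ of index $t'$ and the first bit $y(x,t')$ of the key at leaf $t'$. Put $x|_t=x$. For $t''<t'\le t$,
$$(x|_{t'})|_{t''}=x|_{t''},\qquad y(x|_{t'},t'')=y(x,t''). \tag{5}$$

The class $\mathcal B_n$ contains the zero policy and, for every feature $x$ of index $t$ and every $a\in\{0,1\}$, the policy
$$h_{x,a}(x')=\begin{cases}a&\text{if }x'=x,\\ y(x,t')&\text{if }x'=x|_{t'}\text{ for some }t'<t,\\ 0&\text{otherwise.}\end{cases}$$

**CSC is easy.** Fix any dataset and any $h_{x,a}$. If the dataset has no feature of the form $x|_{t'}$, then $h_{x,a}$ agrees with the zero policy on it. Otherwise let $x'$ be such a feature of largest index. By (5), $h_{x,a}$ agrees on the dataset with $h_{x',a'}$, where $a'=h_{x,a}(x')$. So it suffices to compare the zero policy with two candidates per example.

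**Online prediction is hard.** Choose the root key uniformly. Let $x_t$ be the feature of index $t$ that it induces, and $y_t$ the first bit of the key at leaf $t$. Let $\mathcal D_T$ be the law of $(x_t,y_t)_{0\le t<T}$. Every such sequence is labeled correctly by $h_{x_{T-1},y_{T-1}}$.

We claim that for polynomially bounded $T$ and large $n$, no polynomial-size predictor has expected error rate at most $3/8$ on $\mathcal D_T$. The feature $x_t$ efficiently determines all earlier examples, and CSC calls take polynomial time. Such a predictor would therefore give, for some $t$, a polynomial-size circuit that guesses $y_t$ from $x_t$ with probability at least $5/8$.

Starting at the root, replace the $n$ generator outputs along the path to $t$ by uniform strings, one at a time. Each replacement changes the success probability negligibly. At the end $y_t$ is uniform and independent of $x_t$, a contradiction. The claim and Theorem 2 prove (a).

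**Parts (b) and (c).** Suppose that a learner with the stated guarantee exists. Set $\epsilon=1/64$ and $\theta=1/4$.

For (b), use the guarded tree with $R=\lceil(64m(2\ell+2))^{1/\gamma}\rceil$. Then $\omega\le\epsilon$ and $H^{1-\gamma}\omega\le m(2\ell+2)R^{-\gamma}\le\epsilon$. For (c), use the chain with $R$ as in the proof of Theorem 2. In both cases, choose $\ell=O(\log n)$ so that the learner's size, including its test episode, is at most $\epsilon2^\ell$.

Draw the locks from $\mathcal D_T$ with $T=2^\ell/\epsilon$, so that $\beta^*=0$. In (b), Lemma 4 gives $\mathrm{Bias}^+\le\omega$. In (c), the expert equals $h^*\in\mathcal B$. In either case the assumed guarantee gives $\mathbb E\,L(\hat\pi)\le\epsilon+1/10$.

By Lemma 5, a break has probability at least $1/4-4\epsilon-1/10>\epsilon$. Proposition 8 gives a polynomial-size predictor with expected error rate at most $\theta+8\epsilon=3/8$. This contradicts the claim. ∎

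### D.2 Proof of Theorem 11

Use the guarded tree with $\epsilon=1/64$ and $\theta=1/4$. Then $m=2^{14}\ell$, condition (1) holds, and the learner is bounded. Lemmas 4 and 5, and the correctness of the simulation in Lemma 6, do not use any limit on computation.

**The class.** The $i$-th example of lock $(j,t)$ has feature $x_{j,t,i}=(j,i,t,\nu_{j,t,i})$ and label $y_{j,t,i}$. All names $\nu_{j,t,i}\in\{0,1\}^m$ and labels $y_{j,t,i}\in\{0,1\}$ are independent and uniform. The feature space consists of all such tuples and one more point $x_0$, with $y_0=0$.

For each pair $(j,i)$, define maps $g_{t,a}$, with $t\in[2^\ell]$ and $a\in\{0,1\}$, on the features that begin with $(j,i)$. The map $g_{t,a}$ outputs $y_{j,t',i}$ on $x_{j,t',i}$ for $t'<t$, outputs $a$ on $x_{j,t,i}$, and outputs $0$ elsewhere. A policy in $\mathcal B$ chooses one such map for each pair $(j,i)$, and outputs $0$ on $x_0$. For each pair, the oracle returns the optimal map with the lexicographically smallest $(t,a)$.

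We have $\ln|\mathcal B|\le m\ell(\ell+1)\ln2=O(\ell^3)$. Some policy in $\mathcal B$ labels all locks correctly, so Lemma 4 gives $\mathrm{Bias}^+\le\omega\le2^{16}\ell^2/H$.

**Breaks are rare.** Fix $j,t,b$, and call the features $x_{j,t',i}$ with $t'>t$ *hidden*. On a dataset without hidden features, each map $g_{t',a}$ of a pair $(j,i)$ with $t'>t$ has the same cost as $g_{t,y_{j,t,i}}$. The oracle therefore returns a map of index at most $t$. These maps are determined by the data available in Lemma 6.

Let the simulation of Lemma 6 answer oracle calls by optimizing over only these maps in stream $j$. It is then independent of the hidden names and of the labels of lock $(j,t)$. On $E_{j,t,b}$, either the simulation submits a hidden feature, or it agrees with the true run and its block $b$ has error at most $\theta+2\epsilon=9/32$. A union bound over the submitted examples and Hoeffding's inequality give
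$$\Pr(E_{j,t,b})\le2^{\ell}2^{-m}+e^{-2m(7/32)^2}\le2^{-2\ell-1}.$$
There are at most $\epsilon2^{2\ell+1}$ such events, so $\Pr(\text{break})\le\epsilon$.

By Lemma 5, $\mathbb E\,L(\hat\pi)\ge1/4-4\epsilon=3/16$. Some fixed choice of the names, the labels and $\xi$ therefore satisfies this bound.

Finally, suppose that a learner outputs a list in $\Pi_{\mathcal B}$. Executing a uniformly random member takes $H$ more steps and has expected loss at most $1/64+\mathbb E[\mathrm{SReg}_N/N]$. If the resulting learner is bounded, then on some instance $\mathbb E[\mathrm{SReg}_N/N]\ge11/64>1/6$. ∎
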